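\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\begin{document}
\title{Transients of antipersistent binary time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A completely antipersistent binary time series with memory $N$ is produced by
a walk on the de Bruijn graph that alternates between the two exits of every
node. The walk is known to end in a cycle of length $2^{N+1}$. We determine how
long it takes to get there. For every $N\ge1$, the longest transient has exactly
$(N-1)2^N+N+1$ steps. From a uniformly random initial state, the length of the
transient is uniformly distributed on $\{1,\dots,2^{N+1}\}$, up to an error
$O(N2^{-N/96})$ in total variation. From such a state, and for fixed $j\ge1$,
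an observer who repeats the last continuation of each $(N-j)$-bit string
predicts the cycle with a success rate that tends in probability to
$(2^j-1)/(2^{j+1}-1)$ as $N\to\infty$.
\end{abstract}

\section{Introduction}
A simple way to forecast a time series is to expect that a situation will
develop as it did the last time. Like every deterministic forecasting rule, this
one fails at every step on a suitable sequence \cite{ZK}. If the situation
consists of the last $N$ bits, such a sequence is called completely
antipersistent: each $N$-bit string is followed alternately by 0 and by 1.

Metzler \cite{Metzler} proved that these sequences eventually become de Bruijn
cycles of length $2^{N+1}$. The preceding transient was studied numerically. Its
distribution appeared flat up to the cycle length, and no transient longer than
$2^{N+2}$ was found. For observers with memory $N-1$ and $N-2$, success rates
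$1/3$ and $3/7$ were derived from the assumption that certain strings occur in
the cycle in a uniformly random order.

The generator is a rotor walk, or Eulerian walker \cite{PDDK}, and the cycle
theorem holds on every Eulerian directed graph \cite{HLMPPW}. For the transient
there are general bounds of the order of the diameter times the number of edges
\cite{YWB,FLP}, and on undirected graphs this order is attained \cite{Bampas}.
In the present case, Theorem 6.1 of \cite{FLP} gives $N2^{N+1}$. Other upper
bounds use the hitting times of the random walk \cite{HP,FS}. We know of no
earlier exact value, and of no limit law, for the transient on the de Bruijn
graph. The closest probabilistic result is due to Arratia, Canfield and Hales
\cite{ACH}, who found the limit law of the long cycles of a random feedback shift
register. Their method of reconnecting paths where they meet is also the starting
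point here.

After two preparatory sections, Section \ref{worst} shows that the longest
transient has $(N-1)2^N+N+1$ steps, which exceeds $2^{N+2}$ for all $N\ge5$.
Section \ref{typical} proves the flat distribution for a uniformly random initial
state, in total variation and without rescaling time. Its main tool is a way of
reconnecting two paths that preserves their lengths exactly. In
Section \ref{scales}, the same tool gives the limiting success rates for every
fixed deficit in memory.

\section{The Model}
Put $m=2^{N+1}$. The nodes of the de Bruijn graph are the $N$-bit strings. Its
$m$ edges are the $(N+1)$-bit strings, each leading from its first $N$ bits (the
tail) to its last $N$ bits (the head). Every node has two entrances and two
exits.

A state consists of a current node and a decision table, which declares one exit
of every node \emph{active} and the other \emph{inactive}. In step
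$t=1,2,\dots$ the walk moves from $\mu_{t-1}$ along the active exit to $\mu_t$,
and the two exits of $\mu_{t-1}$ change roles. The last bits of the traversed
edges form the time series. The length $\tau$ of the transient is the least
$t\ge0$ at which the state is periodic.

Every edge is eventually used \cite{Metzler}. We write $\theta(e)$ for the number
of the first step along the edge $e$, and
\[
T(Y)=\min\{t\ge0:\mu_t\in Y\}
\]
for the hitting time of a node or set of nodes $Y$. The word ``cycle'' will refer
to the dynamics. A closed path in the graph without repeated nodes is called a
\emph{loop}, and it is inactive if all its edges are. Different inactive loops
have no node in common.

\section{Properties of cycles}
\label{cycles}
We need two facts about the approach to the cycle. Both follow from standard
arguments for rotor walks.

\begin{lemma}\label{loops}
$\tau=\max_C T(C)$, where $C$ ranges over the loops that are inactive at time $0$.
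\end{lemma}

\begin{proof}
By Theorem 3.8 of \cite{HLMPPW}, a state is periodic if and only if there is
exactly one inactive loop and the current node lies on it. At time $t$, the
inactive exit of a visited node other than $\mu_t$ is the one by which it was
last left, and leads to a node visited more recently. So an inactive loop that
contains a visited node contains $\mu_t$. The other inactive loops are precisely
the initial ones that have not yet been hit.
\end{proof}

Cut the walk into \emph{rounds}, ending a round at every second return to
$\mu_0$. The edge sets of successive rounds are nested \cite[Section 2]{FLP}. In
Section \ref{scales} we also need that the order of the edges is kept.

\begin{lemma}\label{rounds}
No round uses an edge twice, and each round is a subsequence of the next.
\end{lemma}

\begin{proof}
Suppose that every node has as many used entrances as used exits, and that the
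current node $y$ has an unused exit. Then the walk follows unused edges until it
is back at $y$. Indeed, any other node entered by a new edge has an unused exit,
and then its active exit is unused. Call this a detour. The first round consists
of two detours.

Assume that round $n$ traverses all edges used so far, once each. We claim that
round $n+1$ retraces it with detours inserted. A node left twice in round $n$ has
regained its table entry and lies on no detour, so it repeats its exits. If $y$
was left once, by $e$, its other exit is unused when round $n+1$ begins. When the
retracing reaches $y$, either a detour has taken that exit already, or one does
so now. In both cases $e$ is active afterwards.
\end{proof}

\section{The longest transient}
\label{worst}
\begin{theorem}\label{thm:max}
For every $N\ge1$, the maximum of $\tau$ over all initial states is
\[
(N-1)2^N+N+1 .
\]
It is attained when $\mu_0=1^N$ and every active exit appends a $1$.
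\end{theorem}

\begin{proof}
\emph{Upper bound.} By Lemma \ref{loops} it is enough to bound $T=T(v)$ for each
node $v=v_1\dots v_N$. We may assume $T\ge N$. For $0\le i\le N$, let $V_i$ be
the set of the $2^{N-i}$ nodes that end in $v_1\dots v_i$, and let $n_i$ count the
times $0\le t<T-N+i$ with $\mu_t\in V_i$. Thus $n_0=T-N$ and $n_N=0$.

For $i<N$, let $d_i$ be the number of these $n_i$ visits that are not continued
with $v_{i+1}$, minus the number that are. The latter number is at most
$n_{i+1}$, so $n_i\le2n_{i+1}+d_i$ and
\begin{equation}\label{sumd}
T-N\le\sum_{i=0}^{N-1}2^id_i .
\end{equation}
Since exits alternate, each node contributes at most 1 to $d_i$. Hence
$d_i\le2^{N-i}$.

If $v$ is $0^N$ or $1^N$, then $v$ belongs to every $V_i$ and contributes nothing.
So $d_i\le2^{N-i}-1$, and (\ref{sumd}) gives $T-N\le(N-1)2^N+1$.

Otherwise we may assume, by symmetry, that $v$ begins with $0^j1$, where
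$1\le j\le N-1$. For $i<j$ we have $V_j\subset V_i$ and $v_{i+1}\ne v_{j+1}$. The
visits to $V_j$ therefore count with opposite signs in $d_i$ and $d_j$, and the
two time ranges differ by $j-i$ steps. This gives
\[
d_i\le(2^{N-i}-2^{N-j})-d_j+(j-i)\qquad(i<j).
\]
After substitution in (\ref{sumd}), the coefficient of $d_j$ is 1. Using
$d_i\le2^{N-i}$ for $i\ge j$, we get
\[
T-N\le(N-2)2^N+\bigl(2^{N-j+1}+2^{j+1}-j-2\bigr).
\]
The bracket is convex in $j$. It equals $2^N+1$ at $j=1$ and $2^N+3-N\le2^N+1$ at
$j=N-1$. The upper bound follows.

\emph{Lower bound.} In the stated initial state, the loop of length one at $0^N$
is inactive, so $\tau\ge T(0^N)$. We guess how often each edge is used up to that
time and verify the guess, a method familiar from \cite{FL,Dohrau,Gaertner}. Let
$|e|$ be the number of ones in $e$. Let $\Gamma$ be the path from $1^N$ to $0^N$
with edges $1^w0^{N+1-w}$, $1\le w\le N$, and put
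\[
\phi(e)=\max(|e|-1,0)+\mathbf 1_{e\in\Gamma}.
\]
As $|bx|=|xb|$ for each node $x$ and bit $b$, the first term has equal inflow and
outflow at every node. So $\phi$ is a flow of value one from $1^N$ to $0^N$, and
it vanishes on the exits of $0^N$. At a node $x$ with $w\ge1$ ones we have
$\phi(x1)=w$, while $\phi(x0)$ is $w$ on $\Gamma$ and $w-1$ elsewhere. Thus
$\phi$ prescribes at $x$ an initial piece of the sequence of exits
$1,0,1,0,\dots$. The last prescribed exit is 0 on $\Gamma$ and 1 elsewhere, and
these last exits lead from every node to $0^N$.

Up to time $T(0^N)$ no edge $e$ is used more than $\phi(e)$ times, because a
surplus departure from a node would require an earlier surplus arrival. The
unused part of $\phi$ is therefore nonnegative, with equal inflow and outflow
everywhere. If it has positive outflow at a node, it is positive on the last
prescribed exit of that node. Following these exits we would find positive
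outflow at $0^N$, which is impossible. Hence
\[
T(0^N)=\sum_e\phi(e)=(N+1)2^N-(2^{N+1}-1)+N=(N-1)2^N+N+1.\qedhere
\]
\end{proof}

\section{The distribution of the transient}
\label{typical}
From now on the initial node and the table entries are independent and uniformly
distributed, and $N$ is large. We write $\TV$ for the total variation distance
between the laws of two random variables. All implied constants in this section
are absolute.

\begin{theorem}\label{thm:flat}
If the initial state is uniformly random and $\xi$ is uniform on
$\{1,\dots,2^{N+1}\}$, then
\[
\TV(\tau,\xi)=O(N2^{-N/96}).
\]
In particular, $\EE\tau=2^N\bigl(1+O(N^22^{-N/96})\bigr)$.
\end{theorem}

The second assertion follows from the first and Theorem \ref{thm:max}. To prove
the first, we show that a given edge can usually trade places with a random edge
(Lemma \ref{exchange}). It follows that the entrances of a typical family of loops
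are first used at nearly independent uniform times (Lemma \ref{times}). For
exactly independent times, the maximum in Lemma \ref{loops} turns out to be
exactly uniform. We fix
\[
\ell=\lfloor N/4\rfloor,\qquad L=\lfloor m^{5/8}\rfloor,\qquad
r=\lfloor m^{1/16}\rfloor,\qquad \eta=m^{-1/16},
\]
and note that $2^{-\ell}=O(m^{-1/4})$.

\subsection{Sparse sets and pairings}
The \emph{front} of an edge consists of its first $2\ell+1$ bits. An edge is
\emph{clear} of a node set $W$ if its front has no period $d$ with $1\le d\le\ell$
and is not a substring of any node in $W$. Its tail then lies outside $W$. Let
$\partial Y$ be the set of edges with head in $Y$ and tail outside $Y$. We call
$Y$ \emph{sparse} if every edge of $\partial Y$ is clear of $Y$.

Call a string $c_1\dots c_{N+q}$ \emph{plain} if no $\ell$-bit string occurs in it
at two positions. A string of fair bits fails to be plain with probability at most
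$(N+q)^22^{-\ell}$. \emph{A plain string spells a path of $q+1$ distinct nodes,
which form a sparse set $Y$ with $|\partial Y|=q+2$.} To see this, note that each
of the $q+2$ entrances not on the path has a front $bc_{i+1}\dots c_{i+2\ell}$,
with $b\ne c_i$ if $i\ge1$. A period $d\le\ell$ of this front, or an occurrence of
it in the string, would give a second occurrence of $c_{i+1}\dots c_{i+\ell}$.

A \emph{pairing} $\pi$ matches, at every node, the two entrances with the two
exits. It is thus a permutation of the edges, and its restriction to the
entrances of the nodes in $W$ is denoted $\pi|_W$. In a uniform pairing, each node
chooses independently between its two matchings. The \emph{trail to $f$} is the
sequence of $L$ edges $(\pi^{1-L}(f),\dots,\pi^{-1}(f),f)$.

\subsection{Exchanging two trails}
Reversing the matching at a node where two trails meet exchanges their ends. This
is the toggling used in \cite{ACH}, where the meetings of randomly started trails
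are also compared with independent events. A single toggle usually changes the
lengths. We use three toggles whose changes cancel, and we allow one trail to end
at a prescribed edge.

\begin{lemma}\label{exchange}
Let $|W|\le m^{1/8}$, and let $f$ be an edge with head in $W$ that is clear of
$W$. Let $\pi$ be fixed on $W$ and uniform elsewhere, and let $g$ be an
independent uniform edge. There is a random pairing $\pi'$ such that $(\pi',g)$
has the same law as $(\pi,g)$ and the following holds with probability
$1-O(\eta)$. Here $A,B$ are the trails to $f,g$ under $\pi$, and $A',B'$ are those
under $\pi'$.
\begin{itemize}
\item[(i)] The $2L$ edges of $A$ and $B$ are distinct. Their tails and the head
of $g$ lie outside $W$.
\item[(ii)] $\pi'(e)=\pi(e)$ unless $e\in(A\cup B)\setminus\{f,g\}$.
\item[(iii)] $A'\cup B'=A\cup B$, and the first edges are exchanged: $A'_1=B_1$
and $B'_1=A_1$.
\end{itemize}
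\end{lemma}

\begin{proof}
The head of $g$ lies in $W$ with probability $2|W|/m$, which is negligible. Let
$G$ be the event that the rest of (i) holds. Index the edges of the two trails by
two copies of $\{1,\dots,L\}$, and let $y_i$ be the tail of the edge with index
$i$. The \emph{meeting set} $\mathcal S$ consists of the pairs $\{i,j\}$ of
distinct indices with $y_i=y_j$. Let $Q$ be the law of a set that contains each of
the $M=\binom{2L}{2}$ pairs independently with probability $1/m$.

Call a set $S$ of pairs \emph{separated} if its pairs are disjoint and, on each
trail, the indices involved are more than $5N$ away from each other and from both
ends. A union bound gives
\begin{equation}\label{sep}
Q(\text{not separated})=O(NL/m+NL^3/m^2)=O(Nm^{-1/8}).
\end{equation}
In the first two steps we show that for every separated $S$,
\begin{equation}\label{lower}
\PP(G,\ \mathcal S=S)\ge\bigl(1-O(Nm^{-1/8})\bigr)\,Q(S).
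\end{equation}

\emph{Step 1: comparison with coin tosses.} Write each trail as a string of $L+N$
bits, with the $s$th edge occupying positions $s,\dots,s+N$. Let $\PP_0$ be the
law under which the last $N+1$ bits of $A$ spell $f$, and all other bits of $A$
and $B$ (the free bits) are fair and independent. A particular outcome in
$G\cap\{\mathcal S=S\}$ has probability $m^{-1}2^{-2(L-1)}$ under $\PP_0$. Under
$\PP$, it prescribes $g$ and the matchings at $2(L-1)-|S|$ nodes outside $W$. The
prescriptions are consistent because the edges are distinct. So its probability is
larger by the factor $2^{|S|}$.

For an index $i$ that occurs in $S$, its \emph{block} consists of the positions of
$y_i$ and one more on each side. Let $H$ be the event that, for every pair in $S$,
the two blocks differ in their first and last bits and agree elsewhere. Then
$\PP_0(H)=(2m)^{-|S|}$, and hence
\begin{equation}\label{coin}
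\PP(G,\ \mathcal S=S)\ge m^{-|S|}\,\PP_0(G,\ \mathcal S=S\mid H).
\end{equation}
Given $H$, one block of each pair determines the other bit by bit, and the
remaining free bits are still fair and independent.

\emph{Step 2: excluding other meetings.} Call the last $N$ indices of $A$
\emph{late}. Only their tails contain fixed bits. Consider the following bad
events under $\PP_0(\,\cdot\mid H)$.

(a) One event says that some late tail lies in $W$ or equals another late tail.
For $j\le\ell$, the tail of $A_{L-j}$ contains the front of $f$. Since $f$ is
clear, this tail neither lies in $W$ nor equals a later tail. For $\ell<j<N$ it
has $j$ free bits, and equals a given node, or a given later tail, with
probability at most $2^{-j}$. The event therefore has probability at most
$(|W|+N)2^{-\ell}=O(m^{-1/8})$.

(b) For each $i$ that is not late, the event $y_i\in W$ has probability $2|W|/m$.

(c) For each $\{i,j\}\notin S$, not both late, take the event that $y_i=y_j$ and
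the bits preceding these two tails differ. If $i$ or $j$ is the first index of its
trail, omit the second condition. These $O(L)$ boundary events have probability
$2/m$.

Each other event in (c) imposes $N+1$ equations between two windows of $N+1$
positions. One window is entirely free, and if the windows overlap, the left one
is. Unless they meet the two different blocks of one pair $\{i_0,j_0\}\in S$,
their free bits are independent, and the probability is $1/m$. In the remaining
case write $i=i_0+p$ and $j=j_0+q$, with $-N\le p,q\le N+1$. The equations of $H$
and those of the event form two matchings between disjoint neighbourhoods of $i_0$
and $j_0$, each given by a translation. If $p\ne q$, the translations differ, so
the union of the matchings contains no closed path. The equations are then
independent, and the probability is again $1/m$. If $p=q\ne0$, the event
contradicts $H$ unless $p=N+1$, when its probability is $2/m$. There are at most
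$|S|\le L$ events of this last kind.

If no bad event occurs, then $G$ holds and $\mathcal S=S$. Indeed, take a meeting
outside $S$. Its indices are not both late, by (a). Shift both to the left as long
as the preceding bits exist and agree. We end either at an event of type (c) or,
after at least one shift, at a pair of $S$. The latter is impossible because the
last bits of its blocks differ. For the same reason, the two edges at a meeting in
$S$ are distinct.

We apply the Lov\'asz local lemma \cite[Lemma 5.1.1]{AS}. Let events with
probabilities $p_\alpha$ be functions of independent variables, and write
$\beta\sim\alpha$ if $\beta=\alpha$ or the two events share a variable. If
$x_\alpha\in[0,1)$ and $p_\alpha\le x_\alpha\prod_{\beta\sim\alpha}(1-x_\beta)$ for
all $\alpha$, then no event occurs with probability at least
$\prod_\alpha(1-x_\alpha)$. When all the sums
$\Delta_\alpha=\sum_{\beta\sim\alpha}p_\beta$ are at most $1/8$, we may take
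$x_\alpha=p_\alpha(1+8\Delta_\alpha)\le2p_\alpha$, since
$(1+8\Delta_\alpha)(1-2\Delta_\alpha)\ge1$. The product is then at least
\[
\exp\Bigl(-\sum_\alpha p_\alpha-12\sum_\alpha p_\alpha\Delta_\alpha\Bigr).
\]
In our case $\sum p_\alpha\le M/m+O(m^{-1/8})$. Each bad event shares variables
with the windows of $O(N)$ indices, and each index occurs in events of types (b)
and (c) of total probability $O(L/m)$. So all $\Delta_\alpha$ are small, and
treating the single event (a) separately gives
\[
\sum_\alpha p_\alpha\Delta_\alpha=O\Bigl(\frac{L^2}{m}\cdot\frac{NL}{m}\Bigr)
+O(m^{-1/8})=O(Nm^{-1/8}).
\]
Since $Q(S)\le m^{-|S|}\exp(-(M-L)/m)$, inequality (\ref{lower}) now follows from
(\ref{coin}).

\emph{Step 3: toggling.} A \emph{triple} $\sigma$ consists of three pairs, joining
the indices $1<s_1<s_2<s_3\le L$ of $A$ to the respective indices
$1<t_1<t_2<t_3\le L$ of $B$, such that
\[
s_1-s_2+s_3=t_1-t_2+t_3 .
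\]
If $G$ holds and $\sigma\subset\mathcal S$, the three meetings take place at
distinct nodes outside $W$. Reversing the matchings there produces
\[
A'=B_{[1,t_1)}A_{[s_1,s_2)}B_{[t_2,t_3)}A_{[s_3,L]},\qquad
B'=A_{[1,s_1)}B_{[t_1,t_2)}A_{[s_2,s_3)}B_{[t_3,L]} .
\]
Both have exactly $L$ edges. So (ii) and (iii) hold, and $G$ is preserved. The
operation permutes the indices in a way that depends only on $\sigma$. Let
$S^\sigma$ and $\sigma'$ be the images of $S$ and $\sigma$ under this permutation.
Then $\sigma'$ is a triple, and toggling it undoes the operation. In particular,
$(S,\sigma)\mapsto(S^\sigma,\sigma')$ is an involution on all pairs with
$\sigma\subset S$, and $Q(S^\sigma)=Q(S)$.

Let $n(S)$ be the number of triples in $S$. There are $\Theta(L^5)$ triples in
all, so $D=\EE_Qn=\Theta(L^5/m^3)=\Theta(m^{1/8})$. A triple shares one pair with
$O(L^3)$ others and two pairs with $O(L)$ others. Hence
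\[
\mathrm{Var}_Q\,n\le D\bigl(1+O(L/m)+O(L^3/m^2)\bigr)=O(D).
\]

Now define $\pi'$. If $G$ holds and $\mathcal S=S$, toggle at most one triple,
choosing $\sigma\subset S$ with probability
\[
w(S,\sigma)=1/\max\{n(S),\,n(S^\sigma),\,D\}.
\]
In all other cases put $\pi'=\pi$. A toggle and its inverse have the same
probability, so the uniform law of $(\pi,g)$ is preserved. Writing
$z_+=\max(z,0)$, we have
\[
Dw(S,\sigma)\ge1-\bigl(1-D/n(S)\bigr)_+-\bigl(1-D/n(S^\sigma)\bigr)_+ .
\]
Sum over $\sigma\subset S$ and average with respect to $Q$. By the involution, the
last two terms contribute equally, and so
\[
\EE_Q\sum_{\sigma\subset S}w(S,\sigma)\ge1-\frac2D\,\EE_Q(n-D)_+
=1-O(D^{-1/2})=1-O(\eta).
\]
The sum on the left is always at most 1. By (\ref{sep}) and (\ref{lower}), a toggle
therefore takes place with probability $1-O(\eta)$ under $\PP$ as well.
\end{proof}

\subsection{When edges are first used}
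We generate the random table from a pairing, as in the first glance mirror walk of
\cite[Section 5]{FLP}. Choose a uniform pairing $\pi$ and an independent uniform
edge $e_1$, which is to be the first step. When the walk reaches a new node along
an edge $e$, declare $\pi(e)$ to be the initially active exit of that node. Each
entry revealed in this way is a fresh fair bit, so the initial state is uniform.

Put $e_{i+1}=\pi(e_i)$, let $x_i$ be the tail of $e_{i+1}$, and let
$X=\{x_0,\dots,x_r\}$. The path $e_1\dots e_r$ spells the \emph{initial string} of
$N+r$ bits. Each plain string occurs as the initial string with probability
$2^{-(N+r)}$, because its nodes are distinct. So the initial string is plain with
probability $1-O(m^{-1/8})$. In that case let $Z$ be the union of the orbits of
$\pi$ that pass through a node of $X$. Otherwise let $Z$ be empty.

\emph{If the initial string is plain, the walk begins as follows.} It runs once
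around the orbit of $e_1$. Then, for $i=0,\dots,r$, it stands at $x_i$, runs once
around the orbit of the exit other than $e_{i+1}$ if that exit is still unused,
and, if $i<r$, retraces $e_{i+1}$.

To check this, suppose that the walk is on a fresh orbit and has just traversed
$e$, with $\pi(e)$ still unused. If the node reached is new, $\pi(e)$ is active by
construction. If not, the node has been left exactly once, by its other exit, and
again $\pi(e)$ is active. So the orbit is completed. Finally, the first exit from
$x_i$ was $e_{i+1}$, and the edges retraced earlier have other tails. Thus
$e_{i+1}$ is active again once the other exit of $x_i$ has been used.

We call this part of the walk the \emph{opening}. It covers $Z$ in $|Z|+r$ steps,
and it obeys $\pi$ at every node outside $X$.

\begin{lemma}\label{cover}
$\EE(m-|Z|)=O(\eta m)$.
\end{lemma}

\begin{proof}
Condition on a plain initial string and on $\pi|_X$, and let $g$ be an independent
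uniform edge. For $f\in\partial X$, let $J_f$ be the event that $f$ is the first
of the edges $g,\pi(g),\pi^2(g),\dots$ with head in $X$. These $r+2$ events are
disjoint.

Apply Lemma \ref{exchange} to $f$ with $W=X$, and suppose that (i)--(iii) hold and
$g\notin Z$. The $\pi$-orbit of $g$ then avoids $X$ and is disjoint from $A$.
Starting from $g$, the pairing $\pi'$ follows this orbit up to $B_1=A'_1$, and
then follows $A'$ to $f$. So $J_f$ holds for $\pi'$, and
$\PP(J_f)\ge\PP(g\notin Z)-O(\eta)$. Summing over $f$ gives
$\PP(g\notin Z)\le1/(r+2)+O(\eta)=O(\eta)$.
\end{proof}

\begin{lemma}\label{times}
Let $Y$ be sparse. Let $\xi_f$, $f\in\partial Y$, be uniform on $\{1,\dots,m\}$
and independent of each other and of $\pi$. Then
\[
\TV\Bigl(\bigl(\pi|_Y,(\theta(f))_{f\in\partial Y}\bigr),\
\bigl(\pi|_Y,(\xi_f)_{f\in\partial Y}\bigr)\Bigr)=O(|Y|m^{-1/32}).
\]
If $\partial Y$ is not empty, the same bound holds for $\TV(T(Y),\min_f\xi_f)$.
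\end{lemma}

\begin{proof}
We may assume $|Y|\le m^{1/32}$. The second claim follows from the first, since
$T(Y)=\min_f\theta(f)$ unless $\mu_0\in Y$. Let the record $\mathcal H_t$ consist
of $\pi|_Y$ and the pairs $(f,\theta(f))$ with $f\in\partial Y$ and $\theta(f)<t$.

Fix $f\in\partial Y$, and let $g$ be an independent uniform edge. With probability
$1-O(\eta)$, the initial string is plain and does not contain the front of $f$.
Condition on such a string and on $\pi|_W$, where $W=X\cup Y$, and apply
Lemma \ref{exchange}. By Lemma \ref{cover}, outside an event of overall probability
$O(\eta)$, properties (i)--(iii) hold and $g\in Z$ for both $\pi$ and $\pi'$.

In this case the two walks coincide up to and including their first step in
$A\cup B$. That step belongs to both openings, so by (i) it is $A_1$ or $B_1$.
Each walk then follows its own trail to the end. After exactly $L-1$ further steps,
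one traverses $f$ and the other $g$. No edge of $\partial Y$ is used in between,
again by (i). Since both walks have the same joint law with $g$,
\begin{equation}\label{sym}
\sum_{t,h}\bigl|\PP(\mathcal H_t=h,\ \theta(f)=t\le\theta(g))
-\PP(\mathcal H_t=h,\ \theta(g)=t\le\theta(f))\bigr|=O(\eta).
\end{equation}

Let $R_t$ count those of the first $t$ steps that repeat an edge. We have
$R_m\le r+m-|Z|$, so $\EE R_m=O(\eta m)$. Given the walk, the event
$\theta(g)\ge t$ has probability $(m-t+1+R_{t-1})/m$. The event $\theta(g)=t$ has
probability $1/m$ unless step $t$ is a repetition, when it has probability 0.
Ignoring the repetitions therefore changes the part of (\ref{sym}) with $t\le m$
by at most $2\EE R_m/m$. Thus
\begin{equation}\label{rate}
\sum_{t=1}^m\ \sum_{h\not\ni f}
\bigl|(m-t+1)\,\PP(\mathcal H_t=h,\ \theta(f)=t)-\PP(\mathcal H_t=h)\bigr|
=O(\eta m),
\end{equation}
where $h$ runs over the records in which $f$ has not yet been used.

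Now take a uniform injection of $\partial Y$ into $\{1,\dots,m\}$, independent of
$\pi$, and reveal it in order of time. Each edge not yet placed receives the value
$t$ with probability $1/(m-t+1)$. Couple its records with the $\mathcal H_t$
optimally, one step at a time. The probability of a disagreement by time
$(1-\sqrt\eta)m$ is at most
\[
\sum_{f\in\partial Y}\ \sum_{t\le(1-\sqrt\eta)m}\ \sum_{h\not\ni f}
\Bigl|\PP(\mathcal H_t=h,\ \theta(f)=t)-\frac{\PP(\mathcal H_t=h)}{m-t+1}\Bigr|
=O(|Y|\sqrt\eta),
\]
by (\ref{rate}). At that time the injection is complete, except with probability
$O(|Y|\sqrt\eta)$. Finally, its distance from independent values is $O(|Y|^2/m)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:flat}}
\emph{An exactly solvable version.} Give the nodes $x$ independent times $\xi_x$,
uniform on $\{1,\dots,m\}$ and independent of the table. Put
\[
\tau^*=\max_C\ \min_{x\in C}\xi_x,
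\]
with $C$ as in Lemma \ref{loops}. A \emph{family} $\mathcal C$ is a set of
node-disjoint loops, and $Y=Y(\mathcal C)$ denotes its set of nodes. Its
\emph{weight} $2^{-|Y|}$ is the probability that all its loops are inactive. Let
$K$ be the transition matrix of the simple random walk on the graph, and let
$z=1-t/m$ for an integer $0\le t\le m$. Inclusion--exclusion and the expansion of
a determinant give
\[
\PP(\tau^*\le t)=\sum_{\mathcal C}(-1)^{|\mathcal C|}(z/2)^{|Y|}=\det(I-zK).
\]
All entries of $K^N$ equal $2^{-N}$, so $K$ has eigenvalues $1,0,\dots,0$. The
determinant is $1-z=t/m$. \emph{Thus $\tau^*$ is exactly uniform on
$\{1,\dots,m\}$.}

\emph{Weights.} Let $k=\lfloor m^{1/96}\rfloor$. Define $\tau_k$ and $\tau_k^*$
like $\tau$ and $\tau^*$, but using only loops of length at most $k$, with value 0
if none is inactive. From here on, families contain only such loops. The hitting
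time $T(Y)$ does not depend on the table entries in $Y$. So for $t\ge0$,
\[
\PP(\tau_k>t)=\sum_{\mathcal C\ne\emptyset}(-1)^{|\mathcal C|+1}2^{-|Y|}\,
\PP(T(Y)>t),
\]
and the same formula holds for $\tau_k^*$ with $\min_{x\in Y}\xi_x$ in place of
$T(Y)$. Consequently,
\begin{equation}\label{incl}
\TV(\tau_k,\tau_k^*)\le\sum_{\mathcal C\ne\emptyset}2^{-|Y|}\,
\TV\Bigl(T(Y),\min_{x\in Y}\xi_x\Bigr).
\end{equation}

A loop of length $p$ corresponds to $p$ of the $2^p$ infinite sequences $(c_i)$
with period $p$. Hence a sum over these loops with weights $2^{-p}$ and
nonnegative terms is at most $1/p$ times the corresponding average over a uniform
$p$-periodic sequence. In particular, their total weight is at most $1/p$. All
families together have weight at most $\exp(\sum_{p\le k}1/p)\le3k$. Those
containing a given subfamily have at most $3k$ times its weight. It follows that
\begin{equation}\label{size}
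\sum_{\mathcal C}2^{-|Y|}|Y|\le3k\sum_{|C|\le k}|C|\,2^{-|C|}\le3k^2 .
\end{equation}

\emph{Most families are sparse.} Each node of $Y$ has one entrance that is not on
its loop. Call the family \emph{regular} if all these entrances are clear of $Y$.
Then $Y$ is sparse and $|\partial Y|=|Y|$. We claim that any other family contains
\begin{itemize}
\item a loop of length $p>\ell$ whose sequence has the same $\ell$-bit string at
two positions that differ modulo $p$, or
\item two loops, at least one of them longer than $\ell$, whose sequences share an
$\ell$-bit string.
\end{itemize}
Indeed, on a loop of length $p$ such an entrance has a front
$u=\bar c_ic_{i+1}\dots c_{i+2\ell}$, where $\bar c_i=1-c_i$. If $p\le\ell$, then
$u$ has no period $d\le\ell$, since otherwise
\[
\bar c_i=c_{i+d}=c_{i+d+p}=c_{i+p}=c_i .
\]
So $u$ can occur only in a loop longer than $\ell$, which is the second case. If
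$p>\ell$, a period $d\le\ell$ of $u$, or an occurrence of $u$ in the same loop,
gives the first case. An occurrence in another loop gives the second.

In a uniform $p$-periodic sequence with $p>\ell$, agreement at two given
incongruent positions means $\ell$ equations $c_a=c_{a+d}$, with distinct residues
$a$ and $d\not\equiv0$. They form disjoint paths and closed chains of length at
least two, so their rank is at least $\ell/2$. The loops of the first kind thus
have total weight at most $k^22^{-\ell/2}$. Two independent uniform sequences with
periods $p>\ell$ and $p'$ share an $\ell$-bit string with probability at most
$pp'2^{-\ell}$. So the pairs of the second kind have total weight at most
$k^22^{-\ell}$. The families that are not regular therefore have weight
$O(k^3m^{-1/8})$. Applying Lemma \ref{times} and (\ref{size}) to the others, we get
from (\ref{incl})
\begin{equation}\label{short}
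\TV(\tau_k,\tau_k^*)=O(k^2m^{-1/32}+k^3m^{-1/8})=O(1/k).
\end{equation}

\emph{Long loops are hit early.} Put $t_0=\lceil Nm/k\rceil$. For $p>k$, the first
$k$ bits of a uniform $p$-periodic sequence are fair and independent. They are
plain except with probability $k^22^{-\ell}$, and then they spell a sparse path
$Y$ with $|\partial Y|=k-N+2$. By Lemma \ref{times}, the walk misses this random
path up to time $t_0$ with probability at most
\[
k^22^{-\ell}+O(km^{-1/32})+(1-N/k)^{k-N}=O(1/k).
\]
Since $\sum_{k<p\le2^N}1/p\le N$, the probability that some inactive loop longer
than $k$ has $T(C)>t_0$ is at most
\[
\sum_{|C|>k}2^{-|C|}\,\PP(T(C)>t_0)=O(N/k).
\]
The corresponding probability for the times $\xi_x$ is at most
$N(1-N/k)^k=O(N/k)$.

If $\tau^*\ne\tau_k^*$, then either $\tau^*\le t_0$ or some long inactive loop has
$\min_{x\in C}\xi_x>t_0$. As $\tau^*$ is uniform, this has probability $O(N/k)$.
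With (\ref{short}) we obtain $\TV(\tau_k,\tau^*)=O(N/k)$, and in particular
$\PP(\tau_k\le t_0)=O(N/k)$. Likewise, if $\tau\ne\tau_k$, then either
$\tau_k\le t_0$ or some long inactive loop has $T(C)>t_0$. Therefore
$\TV(\tau,\tau^*)=O(N/k)=O(N2^{-N/96})$. \qed

\section{Antipersistence on shorter timescales}
\label{scales}
An observer with memory $N-j$ predicts that the current $(N-j)$-bit string will be
followed by the same bit as at its previous occurrence. As in \cite{Metzler}, let
$s(N,N-j)$ be the fraction of correct predictions on the cycle that the generator
finally reaches.

\begin{theorem}\label{thm:obs}
Fix $j\ge1$. If the initial state is uniformly random, then
\[
s(N,N-j)\longrightarrow\frac{2^j-1}{2^{j+1}-1}
\]
in probability as $N\to\infty$.
\end{theorem}

\begin{proof}
We first relate the cycle to the opening. Suppose that the initial string is
plain, and write the first round as $e_1\dots e_rP$. The rest of the opening is
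the beginning $e_1O_1\dots e_rO_r$ of the second round, where each $O_i$ is an
orbit or is empty. The edges of $Z\setminus\{e_1,\dots,e_r\}$ are first used in the
order $PO_1\dots O_r$. By Lemma \ref{rounds}, they appear in the order
$O_1\dots O_rP$ in every round after the first. \emph{So their cyclic order in the
final cycle is their order of first use.}

Take two independent uniform strings $\nu,\nu'$ of $N-j$ bits, and let $Y$ be the
set of nodes that end in one of them. With probability $1-o(1)$, no string of
$\ell-j$ bits occurs twice in $\nu$ and $\nu'$ taken together. Fix such a pair. An
entrance of a node ending in $\nu$ has a front $w\nu_1\dots\nu_{2\ell-j}$, where
$w$ has $j+1$ bits. A period $d\le\ell$ of this front, or an occurrence of it in a
node of $Y$, would repeat $\nu_1\dots\nu_{\ell-j}$. The same applies to $\nu'$.
Hence $Y$ is sparse, and $\partial Y$ consists of all $2^{j+2}$ entrances.

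By Lemmas \ref{cover} and \ref{times}, with probability $1-o(1)$ we have
$\theta(f)\le(1-\sqrt\eta)m\le|Z|$ for all $f\in\partial Y$, so that these edges
are used in the opening. Also $X\cap Y=\emptyset$ with probability $1-o(1)$. The
exits $\pi(f)$ of the nodes of $Y$ then lie in $Z\setminus\{e_1,\dots,e_r\}$ and
satisfy $\theta(\pi(f))=\theta(f)+1$. By Lemma \ref{times}, their order of first
use is asymptotically uniform, and so is their cyclic order in the cycle.

The string $\nu$ occurs $2^{j+1}$ times in the cycle, followed $2^j$ times by each
bit. Let $s_\nu$ be the fraction of these occurrences that have the same
continuation as the previous one. For a uniform order its mean is
$\gamma=(2^j-1)/(2^{j+1}-1)$, and the orders induced for $\nu$ and $\nu'$ are
independent. Thus $\EE s_\nu\to\gamma$ and $\EE s_\nu s_{\nu'}\to\gamma^2$. Since
$s(N,N-j)$ is the average of $s_\nu$ over all $\nu$, its mean tends to $\gamma$ and
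its variance to 0.
\end{proof}

\section{Results and conclusion}
The completely antipersistent generator reaches its cycle within $(N-1)2^N+N+1$
steps, and a constant decision table can make it take exactly that long. The worst
transient thus lasts about $N/2$ cycle lengths.

From a uniformly random state, the transient is asymptotically uniform over one
cycle length, and lasts half a cycle on average. The flat distribution has a
spectral origin: apart from the eigenvalue 1, all eigenvalues of the random walk
on the de Bruijn graph vanish. For such states, the success rates $1/3$ and $3/7$
proposed in \cite{Metzler} are the cases $j=1,2$ of Theorem \ref{thm:obs}.

The exponent $1/96$ has not been optimized. Theorem \ref{thm:flat} bounds the sum
of the errors over all transient lengths. It gives no asymptotic formula for the
probability of one prescribed length, nor for the tail beyond $2^{N+1}$.

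\end{document}
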